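\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{The angle patterns of simplicial cones that force the semi-smooth Newton method to terminate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the semi-smooth Newton method for minimizing a strictly convex quadratic function over a simplicial cone in $\R^n$. The method is known to converge if the generators of the cone are nearly orthonormal. We ask when convergence follows merely from knowing which angles between the generators are acute, right and obtuse, and we give the complete answer. Join two generators by an edge if they are not orthogonal. If every cycle of this graph has an even number of acute edges, then the method finds the exact solution in at most $n+1$ iterations from any starting point, however ill-conditioned the problem is. This sharp bound holds for all $H$-matrices with positive diagonal. There is exactly one further family of connected patterns that forces convergence: an acute triangle with three disjoint obtuse graphs attached to its vertices. For this family $O(n^2)$ iterations suffice. Every other connected pattern is realized by a cone on which the method cycles.
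\end{abstract}

\section{Introduction}

Our aim is to determine which qualitative shapes of a simplicial cone $A\R^n_+$ guarantee the convergence of the semi-smooth Newton method for quadratic programming over it. Barrios, Ferreira and N\'emeth \cite{BFN}, continuing \cite{FN}, reduced this problem to the equation
\begin{equation}\label{eq:main}
[M-I]x^++x+q=0,\qquad M=A^\top QA,\quad q=A^\top b,
\end{equation}
where $Q$ and $b$ define the objective function. They proved that the Newton iteration for \eqref{eq:main} converges globally if $\|M-I\|<1/2$, and their experiments led them to conjecture convergence for a much larger class of problems. Since $M$ is the Gram matrix of the generators of the cone in the scalar product given by $Q$, their hypothesis says that the generators are nearly orthonormal. Here we drop all metric information and keep only the \emph{type} of each angle: acute, right or obtuse.

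The iteration is also known as the Newton-min method and as the primal-dual active set method \cite{HIK}. It can cycle for $P$-matrices of order $n\ge3$ \cite{BG}, and even for symmetric positive definite matrices \cite{ABH,CHR}. The known sufficient conditions for global convergence are mainly of two kinds. Conditions of the first kind make the iterates monotone. They cover $M$-matrices, that is, cones without acute angles, and related classes, see \cite{Ag,BBFN,BC,Guo,HIK}. Conditions of the second kind require some norm or perturbation to be small, see \cite{BFN,GBRS,Guo,HIK,IK,RR}. Closest to our work are Griewank, Bernt, Radons and Streubel \cite{GBRS} and Radons and Rump \cite{RR}. They treat the equation $x-S|x|=c$, to which \eqref{eq:main} reduces with $S=(I+M)^{-1}(I-M)$. Termination in $n+1$ iterations is proved in \cite{RR} for $\|S\|_\infty<1/2$, and under weaker norm bounds for certain diagonally dominant or tridiagonal $S$. From these two papers we borrow the idea of showing that one step settles one sign, and then arguing by induction.

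Our main result, Theorem~\ref{th:main}, lists all the angle patterns that force convergence. They are built from two families. The first contains every forest, and so covers every positive definite tridiagonal matrix. It is handled by Theorem~\ref{th:H}, which gives termination in $n+1$ iterations for every $H$-matrix with positive diagonal. Complementarity problems with such matrices can be solved efficiently by parametric pivoting \cite{PC}, but to our knowledge this bound for the unmodified Newton method is new. The second family needs a different argument, because a single step need not settle any sign.

Section~\ref{sec:not} collects the notation and a minimum principle. The question and its answer are stated at the beginning of Section~\ref{sec:main}. In Section~\ref{sec:sets} the method is rewritten as an iteration on index sets. The two families are treated in Sections~\ref{sec:bal} and~\ref{sec:tri}, and cycles for all other patterns are constructed in Section~\ref{sec:cyc}. Section~\ref{sec:ex} contains special cases and sharpness examples.

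\subsection{Notations and auxiliary results}\label{sec:not}

We write $[n]=\{1,\dots,n\}$, and $\one$ for a vector of ones. The operations $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$, $|x|$ and $\sgn(x)$, as well as inequalities between vectors, are understood componentwise. Subvectors and submatrices are denoted by $x_B$ and $M_{BC}$. The \emph{graph} of a symmetric matrix $M$ has an edge $ij$ whenever $i\ne j$ and $M_{ij}\ne0$.

A \emph{Stieltjes matrix} is a symmetric positive definite matrix with nonpositive off-diagonal entries. A matrix $M$, not necessarily symmetric, is an \emph{$H$-matrix with positive diagonal}, or \emph{$H_+$-matrix}, if there is a vector $h>0$ such that
\begin{equation}\label{eq:H}
M_{ii}h_i>\sum_{j\ne i}|M_{ij}|h_j,\qquad i\in[n].
\end{equation}
Such a matrix is nonsingular, and its principal submatrices are again $H_+$-matrices. The following facts are classical.

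\begin{lemma}[minimum principle]\label{le:min}
Let $Z$ be a Stieltjes matrix.
\begin{enumerate}[(i)]
\item If for every $j$ we have $y_j\ge0$ or $(Zy)_j\ge0$, then $y\ge0$.
\item If $y\ge0$ and $y_j=0$, then $(Zy)_j\le0$, with equality only if $y$ vanishes at all neighbours of $j$.
\item If $d\ge0$ is nonzero on each connected component of the graph of $Z$, then $Z^{-1}d>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i) we have $0\le (y^-)^\top Zy\le-(y^-)^\top Zy^-$, so $y^-=0$. Item (ii) is immediate from the signs of the entries. In (iii), $y=Z^{-1}d$ is nonnegative by (i). By (ii), its zero set is a union of components on which $d$ vanishes, and hence is empty.
\end{proof}

\section{Quadratic programming over a cone with a given angle pattern}\label{sec:main}

Let $Q\in\R^{n\times n}$ be symmetric positive definite, $A\in\R^{n\times n}$ nonsingular and $b\in\R^n$. If $x$ solves \eqref{eq:main}, then $Ax^+$ minimizes $\frac12y^\top Qy+b^\top y$ over $y\in A\R^n_+$, see \cite[Proposition~1]{BFN}. The semi-smooth Newton method for \eqref{eq:main} is
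\begin{equation}\label{eq:newton}
x^{k+1}=-\left([M-I]\diag\big(\sgn((x^k)^+)\big)+I\right)^{-1}q,\qquad k=0,1,\dots.
\end{equation}
A \emph{pattern} is a simple graph in which every edge is labelled \emph{acute} or \emph{obtuse}. The pattern of a symmetric matrix $M$ is its graph, with $ij$ acute if $M_{ij}>0$ and obtuse if $M_{ij}<0$. The pattern of the cone $A\R^n_+$ is that of $A^\top QA$.

\begin{problem}\label{pr:q}
Find all patterns $G$ such that \eqref{eq:newton} converges for every cone with pattern $G$, every $b$ and every starting point.
\end{problem}

Following Harary \cite{Ha}, we call a pattern \emph{balanced} if each of its cycles has an even number of acute edges. We call a pattern a \emph{tripod} if it is connected, its acute edges are exactly the three edges of a triangle, and deleting these three edges leaves three connected components. These components, the \emph{legs}, are arbitrary connected graphs with obtuse edges, possibly single vertices. The answer to Problem~\ref{pr:q} is the following.

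\begin{theorem}\label{th:main}
Let $Q$ be symmetric positive definite and let $G$ be a pattern on $[n]$.
\begin{enumerate}[(i)]
\item If $G$ is balanced, then for every cone with pattern $G$, every $b$ and every $x^0$, the method \eqref{eq:newton} solves \eqref{eq:main} in at most $n+1$ iterations.
\item If every connected component of $G$ is balanced or is a tripod, then the same holds with at most $n^2+5n+2$ iterations.
\item In all other cases there are a cone with pattern $G$, a vector $b$ and an open orthant of starting points for which $x^1,x^2,\dots$ is periodic with least period three.
\end{enumerate}
\end{theorem}

Item (i) will be deduced from a result that does not need symmetry.

\begin{theorem}\label{th:H}
If $M$ is an $H_+$-matrix, then for every $q$ and every $x^0$ the method \eqref{eq:newton} solves $[M-I]x^++x+q=0$ in at most $n+1$ iterations.
\end{theorem}

\subsection{The iteration on index sets}\label{sec:sets}

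Suppose that all principal submatrices of $M$ are nonsingular. For $B\subset[n]$ let $z=z(B)$ and $w=w(B)$ be the unique vectors with
\begin{equation}\label{eq:zw}
w=Mz+q,\qquad z_j=0\quad(j\notin B),\qquad w_j=0\quad(j\in B),
\end{equation}
and put
\[
x(B):=z(B)-w(B),\qquad N(B):=\{j:x_j(B)>0\}.
\]
With $B_k=\{j:x^k_j>0\}$, iteration \eqref{eq:newton} reads $x^{k+1}=x(B_k)$, so that $B_{k+1}=N(B_k)$. If $N(B)=B$, then $x(B)^+=z(B)$ and $x(B)$ solves \eqref{eq:main}. Throughout the paper we measure $z$ from the unconstrained solution:
\begin{equation}\label{eq:u}
p:=-M^{-1}q,\qquad u=u(B):=z(B)-p.
\end{equation}
Thus $w=Mu$, and $u_j=-p_j$ for $j\notin B$.

A \emph{run of length $L$} is a sequence $B_0,\dots,B_L$ with $B_{k+1}=N(B_k)\ne B_k$ for $0\le k<L$. Its \emph{moving set} consists of the indices that belong to some, but not all, of the sets $B_k$. The moving set is empty only if $L=0$. If all runs have length at most $L$, then the method solves \eqref{eq:main} in at most $L+1$ iterations.

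\begin{lemma}\label{le:red}
Let $B_0,\dots,B_L$ be a run with $L\ge1$.
\begin{enumerate}[(i)]
\item If all $B_k$ are contained in $C$, then they form a run for $(M_{CC},q_C)$.
\item If all $B_k$ contain $U$, and $W=[n]\setminus U$, then the sets $B_k\cap W$ form a run for the Schur complement $M_{WW}-M_{WU}M_{UU}^{-1}M_{UW}$ and a suitable vector.
\item If $M$ is block diagonal, then for some block $C$ the sets $B_0\cap C,\dots,B_L\cap C$ form a run for $(M_{CC},q_C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) is clear from \eqref{eq:zw}. For (ii), eliminate $z_U$ by means of $w_U=0$. In (iii) the blocks evolve independently, and a block that is unchanged in one step never changes again. So any block in which $B_{L-1}$ and $B_L$ differ will do.
\end{proof}

\subsection{Balanced patterns and $H$-matrices}\label{sec:bal}

\begin{proposition}\label{pr:H}
If $M$ is an $H_+$-matrix, then every run with moving set $J$ has length at most $|J|$.
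\end{proposition}
\begin{proof}
We use induction on $|J|$, the case $J=\emptyset$ being trivial. By Lemma~\ref{le:red}(i) we may delete the indices that occur in no set of the run. Then every $B_k$ contains $[n]\setminus J$. Take $h$ as in \eqref{eq:H}, and let $i\in J$ attain $\lambda:=\max_{j\in J}|p_j|/h_j$.

Let $B$ be a set of the run. We claim that $|u|\le\lambda h$. For $j\notin B$ we have $|u_j|=|p_j|\le\lambda h_j$. Hence, if $\rho:=\max_j|u_j|/h_j$ exceeded $\lambda$, it would be attained at some $j\in B$. Then $(Mu)_j=0$ would give $\rho M_{jj}h_j\le\rho\sum_{l\ne j}|M_{jl}|h_l$, contrary to \eqref{eq:H}. This proves the claim.

Since $z_iw_i=0$, the number $x_i(B)$ has the same sign as
\[
M_{ii}z_i-w_i=M_{ii}p_i-\sum_{j\ne i}M_{ij}u_j .
\]
If $\lambda>0$, the last sum is smaller in modulus than $\lambda M_{ii}h_i=M_{ii}|p_i|$. If $\lambda=0$, both terms vanish. In either case $\sgn x_i(B)=\sgn p_i$, independently of $B$. Therefore the moving set of $B_1,\dots,B_L$ is contained in $J\setminus\{i\}$, and $L-1\le|J|-1$.
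\end{proof}

Theorem~\ref{th:H} follows at once, since $|J|\le n$. The next well-known fact links it to patterns.

\begin{lemma}\label{le:bal}
A symmetric positive definite matrix with a balanced pattern is an $H_+$-matrix. In particular, so is every Stieltjes matrix.
\end{lemma}
\begin{proof}
Fix a root in each component. Put $\sigma_j=1$ or $-1$ according as the paths from the root to $j$ have an even or an odd number of acute edges. By balance this is well defined. The matrix $Z=\diag(\sigma)M\diag(\sigma)$ is Stieltjes, with off-diagonal entries $-|M_{ij}|$. Hence $h=Z^{-1}\one>0$ satisfies \eqref{eq:H}.
\end{proof}

\subsection{Tripods}\label{sec:tri}

In this section $M$ is symmetric positive definite and its pattern is a tripod with triangle $\{1,2,3\}$. Define $v\ge0$ by
\[
v_1=\sqrt{\frac{M_{12}M_{13}}{M_{23}}},\quad v_2=\sqrt{\frac{M_{12}M_{23}}{M_{13}}},\quad v_3=\sqrt{\frac{M_{13}M_{23}}{M_{12}}},\quad v_j=0\ \ (j>3).
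\]
The matrix $Z:=M-vv^\top$ has nonpositive off-diagonal entries, and the components of its graph are the three legs. Since $Z$ is positive definite on the hyperplane $v^\perp$, at most one of its three diagonal blocks fails to be positive definite. We number the vertices so that the blocks containing $1$ and $2$ are positive definite. Let $U$ be the union of these two legs and $W$ the leg containing $3$. Then $Z_{UU}$ is a Stieltjes matrix.

We first construct weights to replace those in \eqref{eq:H}. Put $h_U:=Z_{UU}^{-1}v_U$, which is positive by Lemma~\ref{le:min}(iii), and $\gamma:=1+v_U^\top h_U$. As $M_{UU}h_U=\gamma v_U$, the Schur complement of $M_{UU}$ in $M$ is
\begin{equation}\label{eq:K}
K=Z_{WW}+\gamma^{-1}v_Wv_W^\top .
\end{equation}
It is positive definite and differs from $Z_{WW}$ only in one diagonal entry, so it is Stieltjes. Let $h_W>0$ be the multiple of $K^{-1}\one$ with $v_3h_3=\gamma$. Then $Z_{WW}h_W+v_W=Kh_W>0$. To summarize, $h>0$ and
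\begin{equation}\label{eq:h}
(Zh)_U=v_U,\qquad (Zh)_W>-v_W,\qquad v_3h_3-v_U^\top h_U=1 .
\end{equation}
The legs interact only through the scalar $t=t(B):=v^\top u(B)$, because
\begin{equation}\label{eq:w}
w=Zu+tv .
\end{equation}
Call a set $B$ \emph{definite} if it is empty or $Z_{BB}$ is positive definite. We will show that $t$ cannot decrease in a step that leads to a definite set, and that it is confined to an interval after any other step.

\begin{lemma}\label{le:def}
If $B'=N(B)$ is definite, then $t(B')\ge t(B)$.
\end{lemma}
\begin{proof}
Let $d=z(B')-z(B)$ and $\tau=v^\top d=t(B')-t(B)$, and suppose that $\tau<0$. For $j\notin B'$ we have $x_j(B)\le0$, so $d_j=-z_j(B)\ge0$. For $j\in B'$ we have $x_j(B)>0$, so $w_j(B)\le0$ and $(Zd)_j=-w_j(B)-\tau v_j\ge0$. It follows that $Z_{B'B'}d_{B'}\ge0$. By Lemma~\ref{le:min}(i) we get $d\ge0$. Hence $\tau\ge0$, a contradiction.
\end{proof}

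For the next four lemmas fix a nonempty set $J\subset[n]$ and assume that
\[
\lambda:=\max_{j\in J}\frac{|p_j|}{h_j}>0 .
\]
Call $B$ \emph{admissible} if it contains $[n]\setminus J$. For such a set, $|u_j|\le\lambda h_j$ whenever $j\notin B$.

\begin{lemma}\label{le:W}
If $B$ is admissible, then $|u_W|\le\lambda h_W$. If moreover $i\in W$ and $|p_i|=\lambda h_i$, then $\sgn x_i(B)=\sgn p_i$.
\end{lemma}
\begin{proof}
Let $\rho:=\max\{\lambda,\max_{j\in W}|u_j|/h_j\}$. We claim that
\begin{equation}\label{eq:claim}
j\in W,\quad \sigma=\pm1,\quad \sigma u_j=\rho h_j\qquad\Longrightarrow\qquad \sigma w_j>0 .
\end{equation}
The vector $\rho h-\sigma u$ is nonnegative on $W$ and vanishes at $j$. So \eqref{eq:w} and \eqref{eq:h} give
\[
\sigma w_j\ge\rho(Zh)_j+\sigma tv_j>(\sigma t-\rho)v_j .
\]
This proves \eqref{eq:claim} unless $j=3$ and $\sigma t<\rho$. In that case consider $y=\rho h_U+\sigma u_U$. We have $y_l\ge0$ for $l\in U\setminus B$, and $(Z_{UU}y)_l=(\rho-\sigma t)v_l\ge0$ for $l\in U\cap B$. Thus $y\ge0$ by Lemma~\ref{le:min}(i), and
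\[
\sigma t=\rho v_3h_3+\sigma v_U^\top u_U\ge\rho\,(v_3h_3-v_U^\top h_U)=\rho .
\]
So that case does not occur, and \eqref{eq:claim} holds.

Since $w$ vanishes on $B$, \eqref{eq:claim} implies $|u_j|<\rho h_j$ for $j\in W\cap B$. Hence $\rho=\lambda$. Now let $i\in W$ and $|p_i|=\lambda h_i$. If $i\in B$, then $x_i=p_i+u_i$ with $|u_i|<|p_i|$. If $i\notin B$, then $u_i=-p_i$, and $x_i=-w_i$ has the sign of $p_i$ by \eqref{eq:claim}.
\end{proof}

\begin{lemma}\label{le:indef}
If $B$ and $B'=N(B)$ are admissible and $B'$ is not definite, then $t(B)<\lambda$ and $|t(B')|<\lambda$.
\end{lemma}
\begin{proof}
Let $C=B'\cap W$. The least eigenvalue of $Z_{CC}$ is nonpositive, and by the Perron--Frobenius theorem it has a nonnegative eigenvector. Extend this vector by zeros to $g\in\R^n$. Then $\omega:=-Zg$ is nonnegative and vanishes outside $W$. Since $g^\top Zg\le0<g^\top Mg$, we have $v^\top g\ne0$, and we normalize $g$ so that $v^\top g=1$. By \eqref{eq:h}, $\omega^\top h=-g^\top Zh<1$. Hence, for every admissible set, \eqref{eq:w} and Lemma~\ref{le:W} give
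\[
|t-g^\top w|=|\omega^\top u|\le\lambda\,\omega^\top h<\lambda .
\]
As $g\ge0$ vanishes outside $B'$, we have $g^\top w(B')=0$ and $g^\top w(B)\le0$. Both assertions follow.
\end{proof}

In the next two lemmas we assume that $J\cap U\ne\emptyset$, and we put
\[
\theta_-:=\min_{j\in J\cap U}\frac{p_j}{h_j},\qquad \theta_+:=\max_{j\in J\cap U}\frac{p_j}{h_j}.
\]

\begin{lemma}\label{le:U}
There are $i_-,i_+\in J\cap U$ such that, for every admissible $B$,
\[
t(B)\ge\theta_-\ \Longrightarrow\ i_-\notin N(B),\qquad\qquad t(B)<\theta_+\ \Longrightarrow\ i_+\in N(B).
\]
\end{lemma}
\begin{proof}
Let $i=i_-$ attain $\theta_-$, let $t\ge\theta_-$, and put $y=-\theta_-h_U-u_U$. Then $y\ge0$ on $U\setminus B$ and $Z_{UU}y=(t-\theta_-)v_U-w_U$, so $y\ge0$ by Lemma~\ref{le:min}(i). Note that $y_i=-z_i$. If $i\in B$, then $x_i=z_i\le0$. If $i\notin B$, then $y_i=0$, and Lemma~\ref{le:min}(ii) gives $x_i=-w_i\le(Z_{UU}y)_i\le0$.

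Among the indices of $J\cap U$ that attain $\theta_+$, let $i=i_+$ be one nearest to $\{1,2\}$ in the graph of $Z_{UU}$. Let $t<\theta_+$ and put $y=\theta_+h_U+u_U$. Then $y\ge0$ on $U\setminus B$ and
\begin{equation}\label{eq:y}
Z_{UU}y=(\theta_+-t)v_U+w_U,
\end{equation}
so again $y\ge0$. Call $j\in U$ \emph{tight} if $y_j=0$ and $w_j\ge0$. By \eqref{eq:y} and Lemma~\ref{le:min}(ii), if $j$ is tight then $v_j=0$ and $y$ vanishes at all neighbours of $j$.

Suppose that $x_i\le0$. Since $z_i=y_i\ge0$ and $z_iw_i=0$, the vertex $i$ is tight. Follow a shortest path from $i$ to $\{1,2\}$. If a vertex of the path is tight, then the next vertex $l$ has $y_l=0$. Moreover $l\in B$, since otherwise $l\in J$ and $p_l=\theta_+h_l$, against the choice of $i$. So $l$ is tight too. Thus $1$ or $2$ is tight, which is impossible because $v_1,v_2>0$.
\end{proof}

\begin{lemma}\label{le:low}
A run $B_0,\dots,B_L$ of admissible sets with $t(B_k)<\theta_-$ for all $k$ has length at most $|J|$.
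\end{lemma}
\begin{proof}
Let $s:=\max_kt(B_k)$, $r:=p_U-sh_U$ and $f:=Z_{UU}^{-1}\one>0$. Since $s<\theta_-$, the vector $r$ is positive on $J\cap U$. List $J\cap U$ as $j_1,\dots,j_\ell$ in order of nonincreasing $r_j/f_j$. We claim that if a set $B$ of the run contains $j_1,\dots,j_{a-1}$, then $i:=j_a$ belongs to $N(B)$.

Put $\rho=r_i/f_i>0$ and $y=z_U-r+\rho f=u_U+sh_U+\rho f$. Every $l\in U\setminus B$ is one of $j_a,\dots,j_\ell$, so $y_l=\rho f_l-r_l\ge0$. Also
\[
Z_{UU}y=w_U+(s-t)v_U+\rho\one>w_U .
\]
Hence $y\ge0$, and in particular $z_i=y_i\ge0$. If $y_i>0$, then $x_i=z_i>0$. If $y_i=0$, then $w_i<(Z_{UU}y)_i\le0$, and again $x_i>0$. This proves the claim.

By induction on $k$, the set $B_k$ contains $j_a$ for all $a\le\min\{k,\ell\}$. So, if $L>\ell$, all of $B_\ell,\dots,B_L$ contain $U$. By Lemma~\ref{le:red}(ii) they yield a run for the Stieltjes matrix \eqref{eq:K}, with moving set contained in $J\cap W$. Proposition~\ref{pr:H} gives $L-\ell\le|J\cap W|$.
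\end{proof}

\begin{proposition}\label{pr:tri}
If $M$ is symmetric positive definite and its pattern is a tripod, then every run has length at most $n^2+5n+1$.
\end{proposition}
\begin{proof}
Call a run \emph{simple} if all its sets are definite or its last set is not definite. A final segment of a simple run is simple. A run that is not simple splits, after its last non-definite set, into two simple runs joined by one step. So it suffices to show that a simple run $B_0,\dots,B_L$ with at most $m$ moving indices satisfies
\[
L\le\varphi(m):=m(m+5)/2 .
\]
We prove this for all tripods at once, by induction on $m$. The case $m=0$ is trivial. Let $m\ge1$. Since $\varphi(m)=m+2+\varphi(m-1)$, we may assume that $L\ge m+2$.

Delete the indices that occur in no $B_k$, and then pass to a connected component by Lemma~\ref{le:red}(iii). The length of the run is unchanged. If a vertex of the triangle had been lost, the remaining pattern would have at most one acute edge, lying on no cycle. It would be balanced, and Proposition~\ref{pr:H} would give $L\le m$. So the remaining pattern is a tripod with the same triangle. On the discarded components $Z$ coincides with $M$, so definiteness is unaffected and the run is still simple. We may therefore assume that all $B_k$ are admissible with respect to the moving set $J$, where $1\le|J|\le m$. Moreover $\lambda>0$, since otherwise $x(B_k)=p$ for all $k$, and $L\le1$.

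We claim that some index of $J$ does not move in $B_{m+2},\dots,B_L$. The induction hypothesis then gives $L-(m+2)\le\varphi(m-1)$, as required.

If the maximum defining $\lambda$ is attained in $J\cap W$, the claim follows from Lemma~\ref{le:W}. Otherwise $J\cap U\ne\emptyset$, and $\theta_+=\lambda$ or $\theta_-=-\lambda$. As the run is simple, one of the following cases occurs.

\emph{Case 1: $B_L$ is not definite and $\theta_+=\lambda$.} By Lemma~\ref{le:indef}, $t(B_L)<\lambda$. Furthermore, $t(B_{k+1})<\lambda$ implies $t(B_k)<\lambda$, by Lemma~\ref{le:def} if $B_{k+1}$ is definite and by Lemma~\ref{le:indef} if it is not. Hence $t(B_k)<\theta_+$ for all $k$. By Lemma~\ref{le:U}, $i_+\in B_k$ for all $k\ge1$.

\emph{Case 2: all $B_k$ are definite, or $\theta_-=-\lambda$.} Now $t(B_k)\ge\theta_-$ implies $t(B_{k+1})\ge\theta_-$, again by Lemma~\ref{le:def} if $B_{k+1}$ is definite and by Lemma~\ref{le:indef} if it is not. So the sets with $t<\theta_-$ form an initial segment of the run. By Lemma~\ref{le:low}, $t(B_k)\ge\theta_-$ for all $k\ge m+1$. By Lemma~\ref{le:U}, $i_-\notin B_k$ for all $k\ge m+2$.
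\end{proof}

\subsection{Cycles for the remaining patterns}\label{sec:cyc}

Call a pattern \emph{bad} if there are a symmetric positive definite $M$ with this pattern, a vector $q$, and three distinct sets $B$ that are permuted cyclically by $N$ and whose vectors $x(B)$ have no zero component. Such a cycle persists under small perturbations of $M$ and $q$. We start from data taken from an example of Curtis, Han and Robinson \cite{CHR}.

\begin{example}\label{ex:base}
Let
\[
M=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad q=\begin{pmatrix}2\\1\\-3\end{pmatrix}.
\]
The leading principal minors of $M$ are $4$, $11$ and $2$, and
\[
x(\{3\})=\tfrac17(1,8,3)^\top,\qquad x(\{1,2,3\})=(-3,1,-1)^\top,\qquad x(\{2\})=\tfrac19(-13,-1,22)^\top .
\]
Thus $\{3\}\to\{1,2,3\}\to\{2\}\to\{3\}$, and the triangle with exactly one acute edge is bad.
\end{example}

To \emph{subdivide} an edge is to replace it by a path of two edges through a new vertex, keeping the parity of the number of acute edges. So an acute edge becomes an acute and an obtuse edge, in either order, and an obtuse edge becomes two acute or two obtuse edges.

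\begin{lemma}\label{le:bad}
The following patterns are bad:
\begin{enumerate}[(i)]
\item every pattern that has a bad subgraph, not necessarily induced;
\item every pattern obtained from a bad one by subdividing an edge;
\item every cycle with an odd number of acute edges, except the triangle with three acute edges;
\item a triangle with three acute edges together with a pendant path whose last edge is acute and whose other edges, if any, are obtuse.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), add each missing vertex $j$ as an isolated one, with $M_{jj}=q_j=1$. Then $x_j=-1$ along the cycle. Now insert the missing edges as sufficiently small entries of the required signs.

Next let $(M,q)$ show that a pattern is bad, let $c\in\R^n$ and $R>0$, and put
\begin{equation}\label{eq:border}
\widetilde M=\begin{pmatrix}M+cc^\top&c\\c^\top&1\end{pmatrix},\qquad \widetilde q=\begin{pmatrix}q-Rc\\-R\end{pmatrix}.
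\end{equation}
The matrix $\widetilde M$ is positive definite, since the Schur complement of its last entry is $M$. Substitution in \eqref{eq:zw} shows that
\[
\widetilde x(B\cup\{n+1\})=\big(x(B),\ R-c^\top z(B)\big).
\]
For large $R$ the last component is positive along the cycle, so the pattern of $\widetilde M$ is bad. Taking $c$ supported on $\{i,j\}$ with $c_ic_j=-M_{ij}$ gives either subdivision of the edge $ij$. This proves (ii).

We prove (iii) by induction on the length, starting from Example~\ref{ex:base}. A cycle of length at least four is a subdivision of a shorter cycle that has an obtuse edge. Indeed, if it has an obtuse edge, merge two other consecutive edges, and if it has none, merge any two consecutive edges. So (ii) applies.

For (iv), apply \eqref{eq:border} to Example~\ref{ex:base} with $c=(1,1,5)^\top$. This gives
\[
\widetilde M=\begin{pmatrix}5&6&0&1\\6&10&0&1\\0&0&32&5\\1&1&5&1\end{pmatrix},
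\]
whose pattern is the acute triangle $\{1,2,4\}$ with the acute pendant edge $43$. Longer paths are obtained by repeatedly subdividing the last edge.
\end{proof}

\begin{proposition}\label{pr:bad}
A connected pattern that is not bad is balanced or is a tripod.
\end{proposition}
\begin{proof}
Suppose that the pattern is neither bad nor balanced. By Lemma~\ref{le:bad}(i) it has no bad subgraph. By Lemma~\ref{le:bad}(iii) it then contains a triangle $T$ with three acute edges.

Suppose that there are further acute edges. Among all their endpoints choose one, $j$, nearest to $T$, and let $jl$ be such an edge. By this choice, a shortest path from $T$ to $j$ has only obtuse edges, and $l$ lies neither on this path nor in $T$. We obtain a subgraph as in Lemma~\ref{le:bad}(iv), a contradiction. So all edges outside $T$ are obtuse.

Finally, suppose that two vertices of $T$ are joined by a path that uses no edge of $T$. Together with the edge between them, this path forms a cycle with exactly one acute edge, which is bad. Hence deleting the edges of $T$ separates its three vertices, and the pattern is a tripod.
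\end{proof}

We can now assemble the main result.
\medskip

\begin{proof}[Proof of Theorem~\ref{th:main}]
Item (i) follows from Lemma~\ref{le:bal} and Theorem~\ref{th:H}. In item (ii), by Lemma~\ref{le:red}(iii), every run of positive length gives a run of the same length on one component. By Propositions~\ref{pr:H} and~\ref{pr:tri}, this length is at most $n^2+5n+1$.

In item (iii), $G$ is bad by Proposition~\ref{pr:bad} and Lemma~\ref{le:bad}(i). Take corresponding data $(M,q)$ and put $A=Q^{-1/2}M^{1/2}$ and $b=(A^\top)^{-1}q$. If $B$ is a set of the cycle, then every $x^0$ that is positive on $B$ and negative elsewhere generates a sequence $x^1,x^2,\dots$ of least period three.
\end{proof}

\section{Special cases and sharpness}\label{sec:ex}

The first item below answers Problem~\ref{pr:q} when only the right angles are known. The second concerns least-squares problems with nonnegative data.

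\begin{corollary}
Let $G$ be a graph on $[n]$.
\begin{enumerate}[(i)]
\item The method converges for all $q$, all $x^0$ and all symmetric positive definite $M$ with graph $G$ if and only if $G$ is a forest. In that case $n+1$ iterations suffice.
\item It converges for all $q$, all $x^0$ and all entrywise nonnegative symmetric positive definite $M$ with graph $G$ if and only if every component of $G$ is bipartite or is a triangle.
\end{enumerate}
\end{corollary}
\begin{proof}
Every labelling of a forest is balanced. If $G$ has a cycle, label one edge of it acute and all other edges of $G$ obtuse, and apply Theorem~\ref{th:main}(iii). A connected pattern without obtuse edges is balanced exactly when it is bipartite, and is a tripod exactly when it is a triangle.
\end{proof}

\begin{remark}
Theorem~\ref{th:main}(i) does not follow from the known $M$-matrix case by the change of signs in Lemma~\ref{le:bal}. Reversing a generator changes the cone and the iteration. For instance, reversing the third generator in Example~\ref{ex:base} produces a tripod, on which the method always terminates.
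\end{remark}

The bound $n+1$ in Theorems~\ref{th:main}(i) and~\ref{th:H} is attained.

\begin{example}
Let $M$ be tridiagonal with $M_{jj}=2$ and $M_{j,j\pm1}=-1$, let $q=(-1,0,\dots,0)^\top$ and $x^0=0$. For $B=\{1,\dots,k\}$ we have $x_j(B)=(k+1-j)/(k+1)$ for $j\le k$. If $k<n$, then $x_{k+1}(B)=1/(k+1)$ and the remaining components vanish. So $B_k=\{1,\dots,k\}$ for $k\le n$, and the first iterate that solves \eqref{eq:main} is $x^{n+1}$.
\end{example}

Taking $h=\one$ in \eqref{eq:H}, we see that Theorem~\ref{th:H} covers all strictly diagonally dominant matrices with positive diagonal. In particular, it applies whenever
\[
\|A^\top QA-I\|_\infty<1,
\]
where $\|\cdot\|_\infty$ is the maximum absolute row sum. The constant $1$ cannot be increased in either condition, even for positive definite matrices.

\begin{example}
Take $(M,q)$ from Example~\ref{ex:base} and, for $\kappa,R>0$, put
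\[
\widetilde M=\begin{pmatrix}\kappa I&-\kappa I\\-\kappa I&\kappa I+M\end{pmatrix},\qquad
\widetilde q=\begin{pmatrix}q\\0\end{pmatrix}-R\,\widetilde M\begin{pmatrix}0\\ \one\end{pmatrix}.
\]
The matrix $\widetilde M$ is positive definite. For sets containing the last three indices, \eqref{eq:zw} reduces to the system for $q$ and the matrix $\kappa I-\kappa^2(\kappa I+M)^{-1}$, which tends to $M$ as $\kappa\to\infty$. The last three components of $\widetilde x$ are $R\one+\kappa(\kappa I+M)^{-1}z$. So the method cycles if $\kappa$ and $R$ are large. Given $\varepsilon>0$, for large $\kappa$ we also have $\sum_{j\ne i}|\widetilde M_{ij}|\le(1+\varepsilon)\widetilde M_{ii}$ for all $i$. Dividing $\widetilde M$ and $\widetilde q$ by $\max_i\widetilde M_{ii}$ leaves $N$ unchanged and gives $\|\widetilde M-I\|_\infty\le1+\varepsilon$.
\end{example}

\section{Conclusions}

We have determined when the types of the angles of a simplicial cone suffice for the global convergence of the semi-smooth Newton method: each component of the pattern must be balanced or be a tripod. Whenever a pattern excludes cycling, it also forces exact termination after a number of iterations that is polynomial in $n$ and independent of the data and of the starting point.

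The bound for balanced patterns is optimal. We do not know whether the quadratic bound for tripods can be replaced by a linear one. The corresponding classification of the sign patterns of nonsymmetric $P$-matrices is also left open.

\end{document}
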